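# The Criss-Cross Method Can Take $2^{\Omega(d/\log d)}$ Pivots Under Every Numbering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct linear programs with polynomially many inequalities in $\mathbb R^d$ such that, however the inequalities are numbered, the least-index criss-cross method needs $2^{\Omega(d/\log d)}$ pivots from some vertex of the arrangement. With high probability, a Gaussian random polytope with between $3d$ and $O(d)$ inequalities has the same property, with the bound $2^{\Omega(\sqrt d/\log d)}$ and a feasible starting vertex. In both results the starting vertex depends on the numbering. For fixed $d$, in contrast, a random numbering of the $n$ inequalities of any linear program makes all paths polylogarithmic in $n$ with high probability.

## 1 Introduction

How short can the paths of the *least-index criss-cross method* be made by renumbering the inequalities of a linear program? The method may start at any vertex of the hyperplane arrangement. Define the *depth* of a numbered program as the largest number of pivots over all starting vertices. When there is a unique optimal basis, this is the depth of the tree that reverse search [2] traverses to list the vertices of the arrangement.

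Let $C(d,n)$ be the largest depth of a program with at most $n$ inequalities in $\mathbb R^d$. Let $C^*(d,n)$ be the largest depth when each program is first given its best numbering. Then

$$C^*(d,n)\le C(d,n)\le n^d. \tag{1}$$

Exponential lower bounds on $C(d,n)$ come from the examples of Avis and Chvátal [1] and of Roos [15], both descended from the Klee–Minty cube [12]. In 2004, Fukuda and Kaluzny [8] used deformed products of arrangements to prove

$$C(d,n)=\Theta(n^d)\quad\text{for fixed } d. \tag{2}$$

Each of these constructions prescribes a numbering. In [8], for instance, the inequalities of one factor of the product must precede those of the other. None of them gives a lower bound on $C^*(d,n)$.

More is known for simplex methods. Friedmann, Hansen and Zwick [7] proved a $2^{\tilde\Omega(\sqrt n)}$ bound for Bland's rule under a *random* numbering, and Black [3] built polytopes on which the shadow rule is exponential for *every* choice of shadow. A simplex bound valid for all numberings also follows from a large diameter, and a disproof of the polynomial Hirsch conjecture has recently been reported (see [22]). That route is closed to criss-cross methods, because a sequence of $O(n)$ admissible pivots leads from any basis to an optimal one whenever an optimum exists [10].

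We show that no numbering, however it is computed from the data, removes the exponential behaviour in $d$.

**Theorem 1 (Main Theorem)** *For all large $d$ there are a simple arrangement of $n=O(d^{14})$ hyperplanes in $\mathbb R^d$ and a linear objective with the following property. For every orientation and every numbering of the hyperplanes, the least-index criss-cross method takes $2^{\Omega(d/\log d)}$ pivots from some vertex of the arrangement.*

By (1), the exponent is optimal up to a factor $O(\log^2 d)$. A weaker bound holds for almost every program in the model where Borgwardt [4] proved the shadow vertex algorithm polynomial on average.

**Theorem 2 (Random Polytopes)** *Fix $K\ge3$ and let $3d\le n\le Kd$. Let $P=\{x: a_i\cdot x\le1,\ 1\le i\le n\}$, where the $a_i$ are independent standard Gaussian vectors in $\mathbb R^d$, and fix a nonzero linear objective. With probability tending to $1$ as $d\to\infty$, every numbering admits a vertex of $P$ from which the least-index criss-cross method takes $2^{\Omega(\sqrt d/\log d)}$ pivots. The implied constant depends on $K$.*

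In the setting of (2) the answer is the opposite: the growth in $n$ is due to the numbering.

**Theorem 3 (Fixed Dimension)** *For every linear program with $n>d$ inequalities in $\mathbb R^d$, a uniformly random numbering has depth at most $(cd\log n)^{d(d+2)}$ with probability at least $1-3/n$, where $c$ is an absolute constant. Hence $C^*(d,n)$ is polylogarithmic in $n$ for fixed $d$.*

Our tool for the lower bounds is a *section* of the arrangement by one of its own flats. Whichever inequalities are numbered first, we find a flat of the remaining hyperplanes on which they form a prescribed hard program. Section 2 fixes notation, Section 3 studies the method on sections and proves Theorem 3, and Sections 4 and 5 prove Theorems 1 and 2.

## 2 Preliminaries

### 2.1 Linear Programming

We consider programs

$$\max\ \varphi(x):\quad h_i(x)\ge0\ \text{ for }1\le i\le n,\quad x\in\mathbb R^d,$$

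where $\varphi$ is linear and the $h_i$ are affine functions whose linear parts have rank $d$. To *orient* the hyperplane $h_i=0$ is to choose between $h_i$ and $-h_i$. The arrangement is *simple* if any $d$ hyperplanes meet in one point and no $d+1$ meet.

A *basis* is a set $B$ of $d$ indices whose linear parts are independent. It determines a vertex $v_B$ of the arrangement and a *dictionary*

$$h_j=b_j+\sum_{i\in B}t_{ji}h_i\quad(j\notin B),\qquad \varphi=\varphi(v_B)-\sum_{i\in B}y_ih_i .$$

In a non-simple arrangement, a starting vertex means a starting basis. The signs in a dictionary are unchanged by affine changes of coordinates and by positive scalings of the $h_i$ and $\varphi$.

**Definition 1 (Good and Bad Indices)** *An index $j\notin B$ is bad at $B$ if $b_j<0$, and strictly good if $b_j>0$. An index $i\in B$ is bad if $y_i<0$, and strictly good if $y_i>0$.*

**Definition 2 (Sections)** *Given a basis $B$ and an index $k$, the section $(B,k)$ is the program with objective $\varphi$ and inequalities $1,\dots,k$ on the flat $\{x:h_i(x)=0\text{ for } i\in B,\ i>k\}$.*

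A dictionary of the section is the part of a dictionary of the whole program that has indices at most $k$.

### 2.2 Gaussian Estimates

Section 5 uses the following facts; see [20] and, for (G3), [11]. We write $\|\cdot\|$ for the Euclidean and operator norms and $|\cdot|$ for the Frobenius norm of a matrix. Logarithms are natural unless a base is shown.

- **(G1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$, and likewise below the mean. A standard Gaussian $p\times q$ matrix $A$ has $\mathbb E\|A\|\le\sqrt p+\sqrt q$.
- **(G2)** (Sudakov) If $X_1,\dots,X_H$ are centred and jointly Gaussian with $\mathbb E(X_i-X_j)^2\ge\kappa^2$ for $i\ne j$, then $\mathbb E\max_iX_i\ge c\kappa\sqrt{\log H}$ for an absolute constant $c>0$.
- **(G3)** (Gordon) If $A$ is a standard Gaussian $p\times q$ matrix, $S$ is a closed set of unit vectors in $\mathbb R^p$ and $g$ is standard Gaussian in $\mathbb R^p$, then $\mathbb E\min_{\|x\|=1}\max_{y\in S}y\cdot Ax\ge\mathbb E\max_{y\in S}y\cdot g-\sqrt q$.
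- **(G4)** For such $g$, $\Pr(\|g\|\le\rho)\le(\rho\sqrt{e/p})^p$. For $\kappa\le1$, the unit sphere of $\mathbb R^q$ has a $\kappa$-net of size at most $(3/\kappa)^q$.

## 3 Criss-Cross Methods

### 3.1 The Least-Index Criss-Cross Method

The method is due to Terlaky [18] and Wang [21].

**Algorithm 1** *At the basis $B$, select the least bad index $k$. If there is none, stop: $B$ is optimal.*

- *If $k\notin B$, its partner is the least $i\in B$ with $t_{ki}>0$.*
- *If $k\in B$, its partner is the least $j\notin B$ with $t_{jk}<0$.*

*If there is no partner, stop: the program has no optimum. Otherwise exchange $k$ and its partner, and repeat.*

Whenever the method makes a pivot in the section $(B,k)$, it makes the same pivot in the whole program. The next lemma is the usual argument for finiteness [9].

**Lemma 1** *If a sequence of consecutive pivots involves only indices at most $k$, then at most one of them involves $k$.*

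**Proof.** Otherwise $k$ enters at some basis $B$ and leaves at some basis $B'$ of the sequence. Work on the flat of the basic indices above $k$, which are the same in $B$ and $B'$. At $B$ one of two cases holds.

- (E1) $k$ is selected. Then $v_B$ maximizes $\varphi$ subject to $h_j\ge0$ for all $j<k$, and $h_k(v_B)<0$.
- (E2) $k$ is the partner. Then in some direction $\varphi$ increases, $h_k$ decreases, and no $h_j$ with $j<k$ decreases.

At $B'$ one of two cases holds, with sums taken over $i\in B'$, $i\le k$.

- (L1) $k$ is selected. Then $h_j(v_{B'})\ge0$ for $j<k$, and $\varphi=\varphi(v_{B'})-\sum y_ih_i$ with $y_k<0$ and all other $y_i\ge0$.
- (L2) $k$ is the partner of some $j<k$. Then $h_j=b_j+\sum t_{ji}h_i$ with $b_j<0$, $t_{jk}>0$ and all other $t_{ji}\le0$.

Evaluated at the point in (E1), these identities give $\varphi(v_B)<\varphi(v_{B'})$ or $h_j(v_B)<0$. Along the direction in (E2), they show that $\varphi$ or $h_j$ decreases. Each is a contradiction. ■

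In particular no basis is repeated, so the method is finite.

**Lemma 2** *Suppose the method is at $B$. Let $B^*$ be a basis that agrees with $B$ above $k$ and at which $1,\dots,k$ are all strictly good. Then the method reaches $B^*$, using only pivots with indices at most $k$.*

**Proof.** The indices of $B^*$ up to $k$ form the unique optimal basis of the section $(B,k)$. The method applied to the section therefore stops there, and its pivots are also made in the whole program. ■

### 3.2 Random Numberings in Fixed Dimension

As in the algorithms of Clarkson [5] and Seidel [16], we use the fact that a set of inequalities missed by a random sample is small. The extra difficulty is that a section need not have an optimum, so the basis at which the method leaves it can depend on the numbering.

Give the inequalities independent exponential labels of mean 1, and number them by increasing label. For a large absolute constant $c_0$, put

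$$s=\lceil c_0d\log n\rceil,\qquad M=(s+d)^d,\qquad \eta=1/(16M).$$

Cover $(n^{-2},2\log n]$ by $W=O(M\log n)$ disjoint *windows* $(\theta,(1+\eta)\theta]$. With probability at least $1-2/n$, every label lies in a window. We say that an inequality lies in, or above, a window if its label does.

**Lemma 3** *With probability at least $1-1/n$, the following holds for every window $I$ and every basis $B$. Run the method from $B$, stopping just before the first pivot that involves an inequality above $I$. Then at most $s+d$ inequalities in $I$ occur in the bases visited.*

**Proof.** Fix $B$ and $I=(\theta,(1+\eta)\theta]$, and call a label *low* if it is at most $\theta$. Reveal all low labels and the labels of $B$. To *probe* a set is to examine its unexamined members one at a time, revealing whether each lies in $I$ and, if so, its label.

We simulate the run as follows. If no low index is bad, probe the set of violated inequalities. If the selected index is basic and no candidate for its partner is low, probe the set of candidates. This information determines the next pivot, or shows that the run stops. Abort as soon as probes have found $s$ members of $I$, or if a set of more than $s/\theta$ elements is about to be probed.

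A step that uses a probe either is the last one or changes the set of basic inequalities in $I$. This set never repeats, since the largest index pivoted in between would contradict Lemma 1. It is a subset of size at most $d$ of fewer than $s+d$ known inequalities, so it takes at most $M$ values. Hence there are at most $2M$ probes, and at most $2Ms/\theta$ labels are examined.

Given the past, each examined label lies in $I$ with probability at most $\eta\theta$. The first kind of abort therefore has probability at most $(2Ms\eta)^s/s!\le e^{-s}$.

A probed set contains no low label, and it is one of at most $(d+1)n^d$ sets that do not depend on the labels. So for each window, the probability that the second kind of abort occurs for some $B$ is at most $(d+1)n^de^{-s}$. The total failure probability is at most $W(d+2)n^de^{-s}$, which is below $1/n$ when $c_0$ is large. ■

**Proof of Theorem 3.** Assume that all labels lie in windows and that the conclusion of Lemma 3 holds. Say that a segment of a path has *rank* $\rho$ if, for some $k$, its pivots involve only indices at most $k$ and its bases contain exactly $\rho$ such indices. A whole path has rank $d$, and a segment of rank $0$ is a single basis.

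In a segment of rank $\rho\ge1$, call the largest basic index not exceeding $k$ the *top*. Cut the segment into maximal phases with constant top. A phase with top $j$ pivots only indices below $j$, so it has rank $\rho-1$.

By Lemma 1, an increase of the top is never directly followed by a decrease. Thus the tops first decrease and then increase. In each of these two stretches, the bases whose top lies in a given window $I$ are consecutive, and no pivot between them involves an inequality above $I$. By Lemma 3 they have at most $s+d$ different tops.

There are therefore at most $2W(s+d)\le(cd\log n)^{d+2}$ phases. Induction on $\rho$ finishes the proof. ■

## 4 The Construction

We first build a hard program with a prescribed numbering. We then build an arrangement that has this program as a section under every numbering.

### 4.1 A Stable Base Case

Our base case is a chain of reflections in the manner of [12] and [14], with Fibonacci growth as in [1]. The criss-cross method is sensitive to zeros in the dictionary, so we add variables $z_j$ that make the argument survive perturbation.

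Let $m\ge3$ and $\lambda=1/(6m)$. The program $G_m$ has $2m$ variables $s_0,\dots,s_{m-1},z_1,\dots,z_m$. With the constant $s_m=-1$, it maximizes $-s_0-\sum_j4jz_j$ subject to

$$z_j\ge0,\qquad q_j:=s_{j-1}+s_j+(1+\lambda)z_j\ge0,\qquad p_j:=s_{j-1}-s_j-(1-\lambda)z_j\ge0$$

for $1\le j\le m$. The $3m$ inequalities are numbered $z_1,\dots,z_m,q_1,p_1,\dots,q_m,p_m$. Let $f_1=f_2=1,f_3=2,\dots$ be the Fibonacci numbers.

**Lemma 4** *There is an absolute constant $\gamma>0$ with the following property. Every program obtained from $G_m$ by changing each coefficient by at most $m^{-\gamma}$ has a feasible vertex in $[-2,2]^{2m}$ from which the method takes at least $f_{m-2}$ pivots.*

**Proof.** We begin with $G_m$ itself. A word of length $m$ in the letters $\mathsf T,\mathsf I,\mathsf D$, with at most one $\mathsf D$, describes a basis according to the table below.

Set the multipliers of nonbasic inequalities to zero, and put $r_0=1$ and $r_j=y(p_j)-y(q_j)$. Comparing coefficients in the objective gives

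$$y(p_j)+y(q_j)=r_{j-1},\qquad y(z_j)=4j+r_j-\lambda r_{j-1}.$$

The vertex is computed from $j=m$ downwards and the multipliers from $j=1$ upwards.

| letter $j$ | basic | $s_{j-1}$ | nonbasic value | $r_j$ |
|---|---|---|---|---|
| $\mathsf T$ | $z_j,p_j$ | $s_j$ | $q_j=2s_j$ | $r_{j-1}$ |
| $\mathsf I$ | $z_j,q_j$ | $-s_j$ | $p_j=-2s_j$ | $-r_{j-1}$ |
| $\mathsf D$ | $p_j,q_j$ | $\lambda s_j$ | $z_j=-s_j$ | $\lambda r_{j-1}-4j$ |

We always have $|r_{j-1}|\le4j-3$. So at a letter $\mathsf T$ or $\mathsf I$,

$$y(z_j)\ge4j-(1+\lambda)(4j-3)>2.$$

At a letter $\mathsf D$ we have $|r_{j-1}|=1$, so $y(p_j)\le-1$ and $y(q_j)\ge1$.

Let $w\in\{\mathsf T,\mathsf I\}^{m-j}$ contain an even number of letters $\mathsf I$. Then $s_j=-1$ for every word ending in $w$. Define

$$S_j(w)=\mathsf T^jw,\qquad M_j(w)=\mathsf T^{j-2}\mathsf I\mathsf Dw,\qquad E_j(w)=\mathsf T^{j-1}\mathsf Iw .$$

The table gives three facts.

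- (a) At $E_j(w)$, all indices up to $p_j$ are strictly good.
- (b) At $M_j(w)$, all indices up to $q_j$ are strictly good and $p_j$ is bad.
- (c) At $M_j(w)$, the coefficient of $p_j$ in the row of $z_j$ is $-1/2$.

At $M_j(w)$, the only nonbasic index among the first $m$ is $z_j$. By (b) and (c), the method exchanges $p_j$ and $z_j$, and arrives at $S_{j-2}(\mathsf{II}w)$.

By (a) and Lemma 2, the method goes from $S_j(w)$ to $E_j(w)$ using only indices up to $p_j$. We claim that this takes at least $f_j$ pivots. This is clear for $j\le2$. For $j\ge3$ the path begins

$$S_j(w)=S_{j-1}(\mathsf Tw)\ \rightsquigarrow\ E_{j-1}(\mathsf Tw)\ \rightsquigarrow\ M_j(w)\ \to\ S_{j-2}(\mathsf{II}w)\ \rightsquigarrow\ E_{j-2}(\mathsf{II}w),$$

where the second arrow follows from (b) and Lemma 2 applied at $q_j$. All these pivots select indices up to $p_j$, so by (a) none of them is made at $E_j(w)$. By induction they number at least $f_{j-1}+f_{j-2}$, proving the claim.

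By (b), the vertex of $M_m(\emptyset)$ is feasible, and it lies in $[-1,1]^{2m}$. One pivot takes it to $S_{m-2}(\mathsf{II})$, so its path has at least $f_{m-2}$ pivots.

We used only that the words are bases, together with the signs in (a)–(c). Those signs belong to numbers of absolute value at least $2\lambda$. If the linear parts of the basic functions are given values in $[-1,1]$, back substitution yields $|z_j|\le|s_j|+1$ and $|s_{j-1}|\le|s_j|+3$. So each basis matrix has an inverse with entries at most $4m$ in absolute value, and the coefficients of $G_m$ obey the same bound.

By the Neumann series, a perturbation of size $m^{-\gamma}$ with $\gamma$ large preserves these bases and moves their vertices and dictionary entries by at most $m^{O(1)-\gamma}<\lambda$. The argument therefore applies unchanged. ■

**Definition 3 (Containment)** *A numbered program in $\mathbb R^d$ contains $G_m$ if there are $d-2m$ hyperplanes with indices above $3m$ that meet in a $2m$-dimensional flat with the following property. In suitable affine coordinates on the flat, the objective and the first $3m$ inequalities form a program as in Lemma 4, up to positive factors and an additive constant in the objective.*

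**Corollary 1** *A numbered program that contains $G_m$ has depth at least $f_{m-2}$.*

**Proof.** Start at the basis formed by the $d-2m$ hyperplanes and the vertex of Lemma 4. The method makes every pivot that it makes in the section. ■

### 4.2 An Arrangement for Every Numbering

Each hyperplane must be able to play two parts. If it is numbered early, it must be independent of the other early ones. If it is numbered late, it must supply a short linear equation for cutting out the flat. We obtain both by padding short equations with random variables.

A *core* is an affine function of $x_1,\dots,x_d$ that involves at most three variables and has integer coefficients in $[-d,d]$. The number $\Gamma$ of cores satisfies $d^4\le\Gamma=O(d^7)$. Put

$$k=\lceil\log_2(4\Gamma)\rceil,\qquad m=\left\lfloor\frac{d}{200(k+4)}\right\rfloor,\qquad N=3m.$$

From each core make $2^k$ functions. Each is obtained by adding a *padding* $x_{i_1}+\dots+x_{i_k}$, with all indices drawn independently and uniformly from $\{1,\dots,d\}$. This gives $n=2^k\Gamma=O(d^{14})$ functions. The objective is $x_1$.

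**Lemma 5** *For large $d$ the paddings can be chosen so that:*

1. *In every nonempty set of at most $N$ functions, some variable other than $x_1$ occurs exactly once among the paddings and in none of the cores.*
2. *For every core and every set $U$ of at most $d/4$ variables, more than $N$ of the functions with that core have a padding that avoids $U$.*

**Proof.** Part 1 is the unique-neighbour argument for random expanders (see [17]). Fix $j\le N$ functions and expose their $jk$ draws in turn. Call a draw a *repeat* if it hits $x_1$, a variable of one of the $j$ cores, or an earlier draw. Given the past, this has probability at most $j(k+4)/d\le1/64$.

If fewer than half of the draws are repeats, then some other draw is never hit again, and it gives the required variable. So the set fails with probability at most $2^{jk}64^{-jk/2}=4^{-jk}$. Summing over all sets gives at most $\sum_{j\ge1}(n4^{-k})^j\le1/3$.

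For part 2, the number of paddings that avoid $U$ is binomial with mean at least $(3/2)^k\ge d^2$. By Chernoff's bound it is at most $N$ with probability at most $e^{-d^2/8}$. There are at most $2^d\Gamma$ pairs of a core and a set $U$. ■

**Theorem 4** *With these paddings, the program contains an unperturbed $G_m$ for every orientation and every numbering.*

**Proof.** Let $h_1,\dots,h_N$ be the first $N$ oriented functions. Apply part 1 of Lemma 5 repeatedly, each time discarding the function in which the unique variable occurs. This gives a set $O$ of $N$ variables, not containing $x_1$, on which the coefficient matrix of $h_1,\dots,h_N$ is triangular with diagonal $\pm1$, after permuting rows and columns. Let $\bar h_l$ be $h_l$ with the terms in variables outside $O\cup\{x_1\}$ deleted.

Call a variable *fresh* if it is not $x_1$ and occurs in no core or padding of $h_1,\dots,h_N$. At least $63d/64$ variables are fresh. Take $2m$ of them as the variables $u$ of $G_m$. Let $\varphi_0(u)$ be the objective of $G_m$, and let $g_1(u),\dots,g_N(u)$ be its inequalities multiplied by $6m$. The system

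$$x_1=\varphi_0(u),\qquad \bar h_l=g_l(u)\quad(1\le l\le N) \tag{3}$$

determines $x_1$ and the variables of $O$ as affine functions of $u$.

Write each equation of (3) as $e_1+\dots+e_p=0$, keeping the terms of cores and paddings separate. Each $e_i$ is then a constant or a multiple of one variable, with an integer coefficient in $[-d,d]$. We have $p\le m+2$ for the first equation and $p\le k+8$ for the others. Using $p$ new fresh variables, replace the equation by

$$x'_1=e_1,\qquad x'_i=x'_{i-1}+e_i\quad(2\le i\le p),\qquad x'_p=0 .$$

Each of these equations says that a core vanishes.

Let $U$ consist of $x_1$, $O$, $u$ and the new variables. Then $|U|\le N(k+10)+3\le d/4$, and we have $|U|-2m$ cores. For each variable $x_i\notin U$, add the core $(k+1)x_i$. For each of these $d-2m$ cores, use part 2 of Lemma 5 to choose a function with that core, with padding outside $U$, and with index above $N$.

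Consider the common zeros of the chosen functions. Those with cores $(k+1)x_i$ form a strictly diagonally dominant homogeneous system in the variables outside $U$, so all these variables vanish. Then all chosen paddings vanish, and the remaining equations are equivalent to (3) together with the definitions of the new variables.

The common zeros thus form a flat with coordinates $u$. On it the objective is $\varphi_0(u)$, and $h_l=\bar h_l=g_l(u)$ for every $l\le N$. ■

**Corollary 2 (Main Theorem)** *For large $d$, a simple arrangement of $O(d^{14})$ hyperplanes in $\mathbb R^d$, with the objective $x_1$, has depth $2^{\Omega(d/\log d)}$ under every orientation and every numbering.*

**Proof.** There are finitely many orientations and numberings, and each section found in Theorem 4 depends continuously on the coefficients. A sufficiently small generic perturbation therefore makes the arrangement simple and preserves all the containments. Apply Corollary 1 with $m=\Theta(d/\log d)$. ■

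**Remark 1** Since the orientation is arbitrary, the feasible region can be any bounded cell of the arrangement. The program then has an optimum.

## 5 Random Polytopes

A random polytope has no hyperplanes designed to cut out a section. It does have exponentially many faces, and we show that one of them suits the first $3m$ inequalities.

In this section constants depend only on $K$, and $d$ is large. For a small constant $c_0>0$ put

$$m=\lfloor c_0\sqrt d/\log d\rfloor,\qquad N=3m,\qquad d'=d-2m,\qquad\delta=n^{-3N}.$$

Fix the sequence of $N$ inequalities that is to be numbered first. Let $Y$ be the matrix of their rows $a_i$, and let $A$ be the matrix of the other rows. There are at most $n^N$ such sequences, so it suffices to treat this one with failure probability $O(n^{-2N})$.

### 5.1 Many Separated Faces

**Lemma 6** *There are constants $R,\alpha,c_1>0$ such that the following holds with probability at least $1-n^{-2N}$. We have $\|A\|\le3\sqrt n$. There is a family $\mathcal F$ of at least $e^{c_1d}$ sets of $d'$ rows of $A$, with $|F\setminus F'|\ge\alpha d$ for distinct members. For each $F\in\mathcal F$ there is a point $x_F$ with $\|x_F\|\le R$, such that $a_i\cdot x_F=1$ for $i\in F$ and $a_i\cdot x_F\le1-\delta$ for all other rows of $A$.*

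**Proof.** Let $A'$, with rows $a_i'$, consist of the first $d'$ columns of $A$. Let $P'=\{x\in\mathbb R^{d'}:A'x\le\mathbf 1\}$, which is almost surely simple. We take the $x_F$ among its vertices, extended by zeros.

Apply (G3) with $S$ the nonnegative unit vectors. The lower bound it gives is $(1+o(1))\sqrt{(n-N)/2}-\sqrt{d'}\ge0.2\sqrt d$. By (G1), outside an event of probability $e^{-\Omega(d)}$, we have $\|A\|\le3\sqrt n$ and $\max_{y\in S}y\cdot A'x\ge0.1\sqrt d\,\|x\|$ for all $x$. Call this the good event.

For $x\in P'$ and $y\in S$ we have $y\cdot A'x\le\sqrt n$. On the good event $P'$ therefore lies in the ball of radius $R=10\sqrt K$. Also, on this event,

$$\text{every point with $d'$ tight rows of $A$ has norm at least }\sqrt{d'}/(3\sqrt n)\ge1/R. \tag{4}$$

Let $w$ be an independent standard Gaussian vector in $\mathbb R^{d'}$, and let $v(w)$ be the vertex of $P'$ that maximizes $w\cdot x$. Call a vertex *thin* if one of its slacks lies in $(0,\delta)$.

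If row $i$ is slack at $v(w)$, then $v(w)$ is the unique optimum of the program without row $i$. That optimum is independent of $a_i'$. When its norm is at least $1/R$, its product with $a_i'$ has density at most $R$. So the probability that the good event holds and $v(w)$ is thin is at most $nR\delta$. By Markov's inequality, after excluding matrices $A$ of total probability $4nR\delta$, we have $\Pr_w(v(w)\text{ is thin})\le1/4$. Fix such an $A$ in the good event.

Suppose $w\cdot v(w)<\eta\sqrt d$ for a constant $\eta$. By duality, $w$ lies in one of at most $2^n$ simplices $\operatorname{conv}(0,\ \eta\sqrt d\,a_i':i\in F)$ with $|F|=d'$. By Hadamard's inequality each has volume at most $(3\eta\sqrt{dn})^{d'}/d'!\le(10\eta\sqrt K)^{d'}$. For small $\eta$ their total Gaussian measure is at most $1/4$.

Thus with probability at least $1/2$ over $w$, the vertex $v(w)$ is not thin and $w\cdot v(w)\ge\eta\sqrt d$. A single vertex satisfies this inequality with probability at most $e^{-3c_1d}$, where $3c_1=\eta^2/(2R^2)$. Hence at least $e^{3c_1d}/2$ vertices are not thin.

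For small $\alpha$, each $F$ has at most $\big(\sum_{j<\alpha d}\binom nj\big)^2\le e^{c_1d}$ sets $F'$ of the same size with $|F\setminus F'|<\alpha d$. Choose $\mathcal F$ greedily. ■

For a set $F$ of $d'$ rows of $A$, let $V_F$ be the space of vectors $x$ for which the numbers $a_i\cdot x$, $i\in F$, are all equal. Almost surely it has dimension $2m+1$ and is the linear span of the flat $\{x: a_i\cdot x=1,\ i\in F\}$.

**Lemma 7** *There is a constant $\kappa\in(0,1)$ such that, outside an event of probability $e^{-d}$, the bound $\|A\|\le3\sqrt n$ implies the following. Whenever $|F'\setminus F|\ge\alpha d$, unit vectors $x\in V_F$ and $x'\in V_{F'}$ satisfy $\|x-x'\|\ge\kappa$.*

**Proof.** Fix $F$ and $F'$. Let $L$ be the matrix of the rows in $F'\setminus F$, followed by the orthogonal projection that annihilates the all-ones vector. Then $L$ vanishes on $V_{F'}$ and is independent of $V_F$.

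Take a $\kappa$-net of the unit sphere of $V_F$. If the conclusion fails, some net point $y$ has $\|Ly\|\le6\kappa\sqrt n$. The vector $Ly$ is standard Gaussian in dimension at least $\alpha d-1$. By (G4), the probability of this for some $F$, $F'$ and $y$ is at most $4^n(3/\kappa)^{2m+1}(C'\kappa)^{\alpha d-1}$ for a constant $C'$. Since $m=o(d)$, this is below $e^{-d}$ for small $\kappa$. ■

### 5.2 Choosing a Face

The next lemma reveals a Gaussian matrix at decreasing scales and keeps the faces that move towards a target. The idea is that of successive refinement in rate-distortion theory [6, 19]. The conclusion resembles Lueker's theorem on random subset sums [13].

**Lemma 8** *For each $\kappa\in(0,1)$ there is a constant $C$ with the following property. Let $Q_F$, $F\in\mathcal F$, be $d\times r$ matrices with orthonormal columns, such that $\|Q_F^{\mathsf T}Q_{F'}\|\le1-\kappa^2/2$ for $F\ne F'$. Let $X$ be an $N\times d$ matrix with independent centred Gaussian entries of variance $\sigma^2$. Let $\ell\ge Nr$, $0<\nu\le1/2$ and $|\mathcal F|\ge\nu^{-C\ell}$, and let $T_F$ be $N\times r$ matrices with $|T_F|\le\sigma\sqrt\ell$. Then with probability at least $1-C\log(1/\nu)e^{-\ell/C}$, at least $\nu^{C\ell}|\mathcal F|$ members satisfy*

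$$|XQ_F-T_F|\le\nu\sigma\sqrt\ell .$$

**Proof.** We first describe one round. Let $Z$ be a standard Gaussian $N\times d$ matrix. Consider a group of $\lceil e^\ell\rceil$ members, each with a fixed $N\times r$ residual $\Delta_F$ satisfying $|\Delta_F|\le\rho$. Write $\Delta_F=|\Delta_F|\,D_F$ with $|D_F|=1$.

The variables $\langle ZQ_F,D_F\rangle$ have variance 1 and pairwise covariance at most $1-\kappa^2/2$. By (G2), their expected maximum is at least $2\xi\sqrt\ell$ for some $\xi=\xi(\kappa)\in(0,1)$. By (G1), each $|ZQ_F|$ exceeds $3\sqrt\ell$ with probability at most $e^{-2\ell}$. Using (G1) also for the maximum, we see that with probability at least $1-3e^{-\xi^2\ell/2}$ the group has a *winner*: a member with

$$\langle ZQ_F,D_F\rangle\ge\xi\sqrt\ell\quad\text{and}\quad|ZQ_F|\le3\sqrt\ell.$$

Put $\tau=\rho\xi/(9\sqrt\ell)$ and $\theta^2=1-\xi^2/9$. For a winner, with $t=|\Delta_F|$,

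$$|\Delta_F-\tau ZQ_F|^2\le t^2-\tfrac29\xi^2\rho t+\tfrac19\xi^2\rho^2\le\theta^2\rho^2 .$$

The last inequality holds at $t=0$ and $t=\rho$, and so in between by convexity.

Split a family of at least $e^{4\ell}$ members into such groups, discarding the remainder. By Markov's inequality, at least half of the groups have a winner, except with probability $6e^{-\xi^2\ell/2}$. The winners then make up at least a fraction $e^{-4\ell}$ of the family.

Now let $q=O(\log(1/\nu))$ be the least integer with $9\theta^q/\xi\le\nu$. For $j\ge 0$ put

$$\rho_j=\frac{3\sigma\sqrt\ell\,\theta^j}{\sqrt{1-\theta^{2q}}},\qquad\tau_j=\frac{\rho_j\xi}{9\sqrt\ell}.$$

Then $\sum_{j<q}\tau_j^2=\sigma^2$, so we may write $X=\sum_{j<q}\tau_jZ_j$ with independent standard Gaussian matrices $Z_j$. Start with $\Delta_F=T_F$, whose norm is at most $\rho_0$. In round $j$, subtract $\tau_jZ_jQ_F$ and keep the winners. After $q$ rounds at least $e^{-4\ell q}|\mathcal F|$ members remain, and their residuals have norm at most $\rho_q\le\nu\sigma\sqrt\ell$. ■

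**Proof of Theorem 2.** Fix $A$ satisfying Lemmas 6 and 7. Write the inequalities of $G_m$ as $\beta-Gu\ge0$, so that $|G|\le2\sqrt N$ and $\|\beta\|\le2$. Put

$$\varepsilon=m^{-\gamma},\qquad\sigma=\varepsilon/d,\qquad\omega=\sigma\delta .$$

For $F\in\mathcal F$, let the columns of $U_F$ be an orthonormal basis of the direction space of the flat of $F$. Almost surely the objective $\varphi$ is not constant on any of these flats. We may therefore rotate $U_F$ so that $\varphi(U_Fu)$ is a positive multiple of the objective of $G_m$.

Append one column to $U_F$ to obtain an orthonormal basis $Q_F$ of $V_F$. By Lemma 7, $\|Q_F^{\mathsf T}Q_{F'}\|\le1-\kappa^2/2$ for $F\neq F'$. Let $T_F$ be the matrix, in the basis $Q_F$, of the linear map $V_F\to\mathbb R^N$ with $U_Fu\mapsto Gu$ and $x_F\mapsto\mathbf 1$. We have $\|x_F\|\le R$, and by (4) the flat is at distance at least $1/R$ from the origin. Hence $|T_F|\le5R^2\sqrt N$.

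Write $Y=Y_1+Y_2$, where $Y_1$ and $Y_2$ are independent and have entries of variance $1-\sigma^2$ and $\sigma^2$. We apply Lemma 8 twice.

*The linear parts.* Apply it to $Y_1$, with $\ell=N^2$ and $\nu=\sigma/N$. A fraction $e^{-O(N^2\log d)}$ of $\mathcal F$ survives, and each survivor satisfies

$$|Y_1U_F-G|\le\sigma,\qquad\|Y_1x_F-\mathbf 1\|\le\sigma\|x_F\| .$$

*The constant terms.* Condition on $Y_1$ and apply it to $Y_2$ and the survivors. Use the single columns $x_F/\|x_F\|$, the parameters $\ell=3CN\log n$ and $\nu=\omega$, and the targets

$$(\mathbf 1-\omega\beta-Y_1x_F)/\|x_F\|,$$

whose norms are at most $2\sigma$. A fraction $e^{-O(N^2\log^2d)}$ survives, and each survivor satisfies

$$\|Yx_F-(\mathbf 1-\omega\beta)\|\le R\omega\sigma\sqrt\ell\le\varepsilon\omega .$$

Since $N^2\log^2d\le9c_0^2d$ and $|\mathcal F|\ge e^{c_1d}$, a small $c_0$ makes the family large enough for both steps. Each step fails with probability at most $n^{-2N}$. By (G1), we also have $|Y_2|\le2\sigma\sqrt{Nd}\le\varepsilon/2$ except with probability $e^{-Nd/2}$. Then $|YU_F-G|\le\varepsilon$ for every survivor.

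Take a survivor $F$ and give its flat the coordinates $x=x_F+\omega U_Fu$. Then

$$\mathbf 1-Yx=\omega(\beta'-G'u),$$

where every entry of $\beta'-\beta$ and $G'-G$ is at most $\varepsilon$ in absolute value. So under every numbering that begins with our sequence, the program contains $G_m$. By Corollary 1, the method takes at least $f_{m-2}=2^{\Omega(\sqrt d/\log d)}$ pivots from the vertex $x$ given by Lemma 4.

It remains to check that $x\in P$. It satisfies the first $N$ inequalities by Lemma 4, and those in $F$ with equality. For any other row,

$$a_i\cdot x\le1-\delta+\omega\cdot3\sqrt n\cdot2\sqrt{2m}<1 .$$

Thus $x$ is a vertex of $P$. ■

## 6 Conclusion

For fixed $d$, renumbering lowers the worst-case depth of the least-index criss-cross method from $\Theta(n^d)$ to a power of $\log n$. It cannot remove the dependence on the dimension. For a suitable $n$ polynomial in $d$,

$$2^{\Omega(d/\log d)}\le C^*(d,n)\le2^{O(d\log d)},$$

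and almost every Gaussian polytope with between $3d$ and $Kd$ inequalities has superpolynomial depth under every numbering.

Our lower bounds choose the starting vertex after the numbering. We do not know whether a numbering fitted to both the program and the starting vertex can always give a path of polynomial length. We also do not know the right power of $\log n$ in Theorem 3.
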